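# Two Rounds of Relaying Suffice for Robust Multi-Robot Tracking on Complete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust tracking model of Zhou and Kumar, an attacker blinds $\alpha_s$ robots and cuts $\alpha_c$ links of a complete network, and the team is credited with the estimate of its best connected subgroup. This presumes that measurements are relayed for as long as necessary while the attack stays fixed. We ask how many rounds of relaying are needed if the attacker may choose new links in every round and the team is credited with the estimate of its best-informed robot. For two-way link cuts and messages of unrestricted size, the answer is two. For every plan, every pair of budgets, and every non-decreasing objective, the worst-case tracking quality after two rounds *equals* that of the original model. We also quantify the cost of not relaying. It multiplies the effective link budget by at most $2/(1+2\alpha_c/N^2)$, where $N$ is the team size, and it at most halves a non-negative submodular objective. Both factors are asymptotically tight.

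**Index Terms:** Multi-robot systems, target tracking, mobile attacks, round complexity, extremal graph theory.

## I. Introduction

A robot team under attack can fuse only the measurements that reach a common robot. Two features of tracking make this difficult:

- *Deadlines:* the targets move, so few messages can be exchanged before an estimate is stale.
- *Agile jamming:* the attacker can redirect its effort between one message and the next.

Robust tracking was first studied against the loss of sensors [2], [3]. Zhou and Kumar [1] added attacks on communication. In their model, cut links split a complete network into subgroups, each subgroup pools its measurements, and the best subgroup determines the team's quality.

However, pooling takes time. If the surviving links form a path, about $N/2$ rounds pass before any robot holds all the measurements. If the attacked links change between rounds, there are no fixed subgroups at all. The model of [1] therefore appears optimistic on both counts. We prove that, for the worst-case quality of the best estimate, it is exact as soon as each measurement can be relayed once.

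Related studies address other questions. In [4], the robots plan so that their network stays connected after failures, whereas here the attacker may disconnect it. Mobile link faults are well studied in distributed computing [5], [6]. In particular, Lipták and Nickelsen [7] broadcast on a complete network in at most five rounds, provided that the faults are few enough for broadcasting to be possible. Our result covers every budget. Closest in spirit is the theorem of Afek, Gafni, and Linial [8] that some processor reaches all others over any two consecutive tournaments. There, one direction of every link survives each round.

If the attacker cuts the same links in every round, our main theorem can be derived from the pivoting analysis of correlation clustering [9]–[11] (Remark 1). That analysis needs a symmetric relation, and a mobile attacker destroys the symmetry.

**Contributions.**

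**1. Problem.** We formulate robust tracking with $R$ rounds of communication and a mobile attacker. We have not found this comparison with the subgroup model in the literature.

**2. Solution.** We give a polynomial-time algorithm that converts any mobile attack lasting at least two rounds into a fixed partition of the team. The partition cuts no more links than the attack does in an average round. For every non-decreasing objective, it is at least as harmful.

**3. Analysis.** On a complete network with two-way cuts and unrestricted messages, the two models have equal values for all $R\ge2$. Every planning guarantee for the problem in [1] thus transfers without loss. For $R=1$, we bound the loss in link budget and, for non-negative submodular objectives, in quality.

**4. Tightness.** Submodular instances show that neither one-round bound can be improved asymptotically. In particular, two is the smallest sufficient number of rounds.

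## II. Problem Formulation

**Notation.** The neighborhood of a vertex always includes the vertex itself. Budgets may be real numbers.

### A. Framework

*a) Robots:* The team $\mathcal V=\{1,\dots,N\}$ executes a joint control input $\mathbf u$, called a plan. Each robot then takes its measurements.

*b) Objective:* For $S\subseteq\mathcal V$, let $\Phi_{\mathbf u}(S)$ be the quality of the estimate formed from the measurements of $S$. An example is the reduction in the trace of a Kalman filter's covariance, used in [1].

*c) Communication:* The links $\mathcal E$ form a complete graph. In each of $R$ synchronous rounds, every robot sends all the measurements it holds over all its working links. The robots need no knowledge of the attack.

*d) Attacks:* After seeing $\mathbf u$, the attacker removes the measurements of a set $\mathcal A_s$ of at most $\alpha_s$ robots. As in [1], these robots still relay. In round $\ell$, the attacker also cuts a set $\mathcal A_c^\ell$ of at most $\alpha_c\le\binom N2$ links. A cut link is silent in both directions during that round.

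### B. Problem Definition

The value of a plan in [1] is

$$
J_{\rm sub}(\mathbf u;\alpha_s,\alpha_c)=\min_{|\mathcal A_s|\le\alpha_s,\ |\mathcal A_c|\le\alpha_c}\ \max_{C}\ \Phi_{\mathbf u}(C\setminus\mathcal A_s),\tag{1}
$$

where $C$ ranges over the components of $(\mathcal V,\mathcal E\setminus\mathcal A_c)$. We call the attacks in (1) *static*.

Let $\mathcal N_\ell(i)$ be the neighborhood of $i$ in $(\mathcal V,\mathcal E\setminus\mathcal A_c^\ell)$. The set of robots that $i$ has heard after $\ell$ rounds is given by

$$
K_0(i)=\{i\},\qquad K_\ell(i)=\bigcup_{j\in\mathcal N_\ell(i)}K_{\ell-1}(j).\tag{2}
$$

The $R$-round value of the plan is

$$
J_R(\mathbf u;\alpha_s,\alpha_c)=\min_{|\mathcal A_s|\le\alpha_s,\ |\mathcal A_c^1|,\dots,|\mathcal A_c^R|\le\alpha_c}\ \max_{i\in\mathcal V}\ \Phi_{\mathbf u}(K_R(i)\setminus\mathcal A_s).\tag{3}
$$

**Problem 1 (Rounds needed for robust tracking).** Find the smallest $R$ for which $J_R=J_{\rm sub}$ for all team sizes, budgets, and non-decreasing objectives. Determine how much can be lost with fewer rounds.

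All our comparisons hold plan by plan, so we omit $\mathbf u$ from now on.

## III. Algorithm for Problem 1

Algorithm 1 replaces a mobile attack by a static one. It is a tool of the analysis, and the robots do not run it.

### A. The surplus of a subgroup

Consider two graphs on one vertex set, representing an earlier and a later round. Write $X(i)$ and $Y(i)$ for the neighborhoods of $i$ in the earlier and later graph, respectively. Over these two rounds, $i$ hears

$$
K(i)=\bigcup_{j\in Y(i)}X(j).\tag{4}
$$

Let $e(C)$ be the number of edges with at least one endpoint in $C$, summed over the two graphs. The *surplus* of $C$ is

$$
G(C)=|C|(|C|-1)-e(C).\tag{5}
$$

This is the number of cuts that the attacker saves over the two rounds by isolating $C$ and restoring all links inside it.

### B. Converting the attack

> **Algorithm 1: Mobile-to-Static Attack Conversion**
>
> **Input:** cut sets $\mathcal A_c^1,\dots,\mathcal A_c^R$ with $R\ge2$.
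> **Output:** a static cut set $\mathcal A_c$.
>
> 1. Select the two rounds with the fewest cuts, and keep their surviving graphs in temporal order.
> 2. While robots remain:
>    - compute $K$ and $G$ in the graphs induced on the remaining robots;
>    - find a robot $i$ with $G(K(i))\ge0$;
>    - declare $K(i)$ a subgroup and remove it.
> 3. Return all links of $\mathcal E$ between different subgroups.

The main difficulty is to show that Step 2 always finds a robot.

For example, take disjoint cliques of 6 and 15 robots, present in both rounds. In the first round only, join one robot of the small clique to five robots of the large one. This attack cuts 85 links and then 90.

Here $G(K(i))=-45$ for each robot of the small clique, and $G(K(i))=15$ for each robot of the large clique. The average is negative, so averaging over the whole team cannot justify Step 2. Algorithm 1 returns subgroups of sizes 16 and 5, which cost 80 cuts.

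## IV. Performance Analysis

### A. Properties of Set Functions

A function $\Phi:2^{\mathcal V}\to\mathbb R$ is *normalized* if $\Phi(\emptyset)=0$, and *non-decreasing* if $\Phi(S)\le\Phi(S')$ whenever $S\subseteq S'$. It is *submodular* if

$$\Phi(S\cup S')+\Phi(S\cap S')\le\Phi(S)+\Phi(S')$$

for all $S,S'$, and *subadditive* if $\Phi(S\cup S')\le\Phi(S)+\Phi(S')$ for all $S,S'$. Non-negative submodular functions are subadditive.

### B. The Value of Relaying

All three theorems refer to the framework of Section II.

**Theorem 1 (Two rounds suffice).** *If $\Phi$ is non-decreasing and $R\ge2$, then for all budgets,*

$$
J_R(\alpha_s,\alpha_c)=J_{\rm sub}(\alpha_s,\alpha_c).\tag{6}
$$

*The equality also holds if the attacker may shift its budget between rounds, subject only to $\sum_\ell|\mathcal A_c^\ell|\le R\alpha_c$.*

**Theorem 2 (One round).** *Let $\Phi$ be non-decreasing and let $\rho=2\alpha_c/N^2$.*

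1. *For all budgets,*
$$
J_{\rm sub}\Big(\alpha_s,\frac{2\alpha_c}{1+\rho}\Big)\le J_1(\alpha_s,\alpha_c)\le J_{\rm sub}(\alpha_s,\alpha_c).\tag{7}
$$
2. *If $\Phi$ is also subadditive, then*
$$
J_1(\alpha_s,\alpha_c)\ge\tfrac12J_{\rm sub}(\alpha_s,\alpha_c).\tag{8}
$$

**Theorem 3 (Tightness).** *Fix $\eta\in(0,1)$.*

1. *For every $\rho\in(0,1)$ and all sufficiently large $N$, with $\alpha_c=\rho N^2/2$, some normalized non-decreasing submodular $\Phi$ satisfies*
$$J_1(0,\alpha_c)<J_{\rm sub}\Big(0,(1-\eta)\frac{2\alpha_c}{1+\rho}\Big).$$
2. *For some $N$ and $\alpha_c$, some normalized non-decreasing submodular $\Phi$ satisfies*
$$J_{\rm sub}(0,\alpha_c)\ge(2-\eta)J_1(0,\alpha_c)>0.$$

The proofs are in the appendix.

By Theorem 1, the two-round problem and the problem of [1] have the same optimal plans, and every planner has the same approximation ratio for both. No curvature or submodularity assumption is needed, so the trace objective is covered. A third round adds nothing to the worst-case value, and the attacker gains nothing by moving.

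For $\Phi(S)=|S|$ and $\alpha_s=0$, the value in (6) is the number $n_{\max}$ computed by the subroutine CAA of [1]. Hence some robot hears at least $n_{\max}$ robots within two rounds, however the cuts are placed.

**Remark 1 (Unchanging cuts).** Suppose that the same graph $H$ survives in both rounds. Apply the pivoting theorem of van Zuylen and Williamson [10] (see [11, Theorem 3.1]) to the square of $H$. Charge one for each separated pair, and give each cut link a budget of one. Every induced two-edge path of $H^2$ spans at least two cut links, which verifies the theorem's hypothesis with factor one and yields the required partition. With two different graphs, $j\in K(i)$ no longer implies $i\in K(j)$, and this argument is unavailable.

**Remark 2 (Scope).** Theorem 1 compares worst cases. Against a particular attack, further rounds may help. They may also be needed to spread the best estimate to other robots. Completeness of the network cannot simply be dropped: an unattacked path with $\Phi(S)=|S|$ needs $\lfloor N/2\rfloor$ rounds.

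## V. Conclusion

On a complete network with two-way cuts and unrestricted messages, the subgroup model of [1] gives the exact worst-case quality of a two-round protocol against a mobile attacker. Without relaying, the losses are bounded by (7) and (8), and both bounds are asymptotically tight.

A second-round message may contain up to $N$ measurements, so one open direction is to limit the bandwidth. Others are one-way jamming and links with unequal jamming costs.

## Appendix

### A. Proof of Theorem 1

We first show that Algorithm 1 never stalls, and then deduce (6).

**Lemma 1.** *For any two graphs on a nonempty finite set $\mathcal V$, some vertex $i$ satisfies $G(K(i))\ge0$.*

*Proof.* Suppose that $G(K(i))<0$ for every $i$. We examine a vertex $v$ of maximum total degree and the set $B$ of its neighbors in both graphs. The negative surplus at $v$ will force many later-round edges from $B$ to vertices that $v$ does not hear. Other members of $B$ do hear those vertices, and averaging over $B$ will give a contradiction.

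**Notation.** By (4),

$$
X(i)\cup Y(i)\subseteq K(i),\qquad j\in Y(i)\ \Longrightarrow\ X(j)\subseteq K(i).\tag{9}
$$

Define

$$
W(A,A')=\sum_{i\in A}\big(|X(i)\cap A'|+|Y(i)\cap A'|\big),\qquad T=\max_i W(i,\mathcal V).
$$

The function $W$ is symmetric, and counting edges gives

$$G(C)=|C|^2-\tfrac12W(C,C)-W(C,\mathcal V\setminus C).$$

**Step 1: A lower bound on the surplus.** Fix $i$ and any $B\subseteq K(i)$. Put $C=K(i)$, $Z=C\setminus B$, and $D=Y(i)\setminus B\subseteq Z$. Define

$$
c_B(z)=\min\Big\{W(z,\mathcal V\setminus B),\ \tfrac12\big(|K(z)\setminus B|+|Y(z)\setminus B|\big)\Big\}.
$$

We claim that

$$
G(C)\ge|C|^2-\tfrac12W(B,B)-W(B,\mathcal V\setminus B)-W(Z\setminus D,\mathcal V\setminus B)-\sum_{z\in D}c_B(z).\tag{10}
$$

Indeed,

$$
|C|^2-G(C)=\tfrac12W(B,B)+W(B,\mathcal V\setminus B)+\tfrac12W(Z,Z)+W(Z,\mathcal V\setminus C),
$$

and the last two terms sum to at most

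$$
W(Z\setminus D,\mathcal V\setminus B)+\sum_{z\in D}\big[\tfrac12W(z,D)+W(z,\mathcal V\setminus C)\big].
$$

The sets $D$ and $\mathcal V\setminus C$ are disjoint subsets of $\mathcal V\setminus B$, so the bracket is at most $W(z,\mathcal V\setminus B)$. For $z\in D$ we also have $X(z)\subseteq C$, so the bracket equals

$$
\tfrac12\big(|X(z)\cap D|+|Y(z)\setminus C|\big)+\tfrac12\big(|Y(z)\cap D|+|Y(z)\setminus C|\big).
$$

This is at most $\frac12|K(z)\setminus B|+\frac12|Y(z)\setminus B|$, which proves (10).

**Step 2: No vertex hears too much.** Choose $i$ to maximize $|K(i)|+|Y(i)|$, and write $k=|K(i)|$ and $p=|Y(i)|\le k$. With $B=\emptyset$, inequality (10) gives

$$
0>k^2-(k-p)T-\tfrac12p(k+p)=(k-p)\big(k+\tfrac p2-T\big).
$$

Thus $k+p/2<T$. Since $k+p\le\frac43(k+p/2)$, we obtain

$$
|K(z)|+|Y(z)|<\tfrac43T\qquad\text{for all }z.\tag{11}
$$

**Step 3: A set that all its members hear.** Choose $v$ with $W(v,\mathcal V)=T$. From now on, let

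$$B=X(v)\cap Y(v),\qquad b=|B|\ge1.$$

By (9), every $i\in Y(v)$ satisfies $K(i)\supseteq X(v)\supseteq B$.

We measure sets in units of $b$, writing $\|A\|=|A|/b$ and $\int_Af=\frac1b\sum_{z\in A}f(z)$. Put

$$
\gamma=\frac{T}{3b},\qquad r=3\gamma-2=\|X(v)\setminus B\|+\|Y(v)\setminus B\|.
$$

Then $r\ge0$ and $\gamma\ge\frac23$. The missing edges inside $B$ are measured by

$$
\delta_1=\frac{|\{(i,j)\in B^2:j\notin X(i)\}|}{2b^2},\qquad
\delta_2=\frac{|\{(i,j)\in B^2:j\notin Y(i)\}|}{2b^2}.
$$

With $\delta=\delta_1+\delta_2$, we have $W(B,B)=2b^2(1-\delta)$.

For $z\notin B$, define four numbers in $[0,1]$:

$$
x=\|X(z)\cap B\|,\quad y=\|Y(z)\cap B\|,\quad t=\|\{i\in B:z\notin K(i)\}\|,\quad g=\|B\setminus K(z)\|.
$$

Thus $t$ is the fraction of $B$ that does not hear $z$, and $g$ is the fraction of $B$ that $z$ does not hear. Define also

$$
\sigma=\max\big\{0,\ \gamma+\tfrac12(1-g-y)-x\big\},\qquad d=t-\sigma-\tfrac g2.
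$$

By (9), $t\le1-x$ and $t\le1-y$. Consequently,

$$
d\le t,\qquad d\le x+\tfrac t2-\gamma\le1-\tfrac t2-\gamma.\tag{12}
$$

The definition of $T$ gives $W(z,\mathcal V\setminus B)/b\le3\gamma-x-y$. Together with (11), this gives

$$
c_B(z)/b\le\min\big\{3\gamma-x-y,\ 2\gamma-\tfrac12(1-g+y)\big\}=3\gamma-x-y-\sigma.
$$

For $i\in B$, let $n_i=\|K(i)\setminus B\|$. Dividing (10) by $b^2$ yields

$$
0>(1+n_i)^2-(1-\delta)-\int_{\mathcal V\setminus B}(x+y)-\int_{K(i)\setminus B}(3\gamma-x-y)+\int_{Y(i)\setminus B}\sigma,
$$

which simplifies to

$$
0>\delta+n_i(n_i-r)-\int_{\mathcal V\setminus K(i)}(x+y)+\int_{Y(i)\setminus B}\sigma.\tag{13}
$$

**Step 4: The inequality at $v$.** Let

$$
M=K(v)\setminus X(v),\qquad O=\mathcal V\setminus K(v),\qquad S=Y(v)\setminus B\subseteq M.
$$

The sets $X(v)\setminus B$, $M$, and $O$ partition $\mathcal V\setminus B$. By (9), we have $t=0$ on $X(v)\setminus B$, $g=0$ on $S$, and $x=0$ on $O$. By (11),

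$$\|M\|=\|K(v)\|+\|Y(v)\|-3\gamma<\gamma.$$

Since $n_v\ge r$, inequality (13) at $i=v$ gives

$$
\int_Oy>\delta+\int_S\sigma.\tag{14}
$$

The degree bound $W(B,\mathcal V)\le bT$ reads $\int_{\mathcal V\setminus B}(x+y)\le r+2\delta$. Combining it with (14), we get

$$
\int_M(x+y)+\int_S\sigma<r+\delta.\tag{15}
$$

**Step 5: Averaging over $B$.** For a uniformly random $i\in B$, a vertex $z\notin B$ lies in $K(i)$ with probability $1-t$ and in $Y(i)$ with probability $y$. Using $1-t\ge y$, inequality (14), and $d=t-\sigma$ on $S$, we find

$$
\mathbb E\,n_i=\int_{\mathcal V\setminus B}(1-t)\ \ge\ r-\int_St+\int_Oy\ \ge\ r+\delta-\int_Sd.
$$

Since $n_i(n_i-r)\ge r(n_i-r)$, the average of (13) gives

$$
(1+r)\delta<r\int_Sd+\int_{\mathcal V\setminus B}\big[(x+y)t-y\sigma\big].
$$

The last integrand is non-positive on $X(v)\setminus B$. On $M\cup O$, write it as $xt+\frac12yg+yd$. On $O$ we have $x=0$, so (12) gives $d\le\frac12-\gamma<0$. Hence $\int_Oyd\le-(\gamma-\frac12)\delta$ by (14). As $1+r+\gamma-\frac12=4\gamma-\frac32$, we conclude that

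$$
\big(4\gamma-\tfrac32\big)\delta<\int_Mxt+\tfrac12\int_{M\cup O}yg+\int_Myd+r\int_Sd.\tag{16}
$$

**Step 6: Charging to missing edges in $B$.** Fix $z\notin B$. Suppose that $i\in X(z)\cap B$ and that $j\in B$ does not hear $z$. Then $i\notin Y(j)$ by (9). The possible $i$ and the possible $j$ form disjoint sets, of sizes $xb$ and $tb$. Counting both orders of each pair gives

$$
xt\le\delta_2.\tag{17}
$$

In particular, $\int_Mxt\le\gamma\delta_2$.

Next, $b^3\int_{\mathcal V\setminus B}yg$ counts the triples $(z,i,j)$ with $z\notin B$, $i\in Y(z)\cap B$, and $j\in B\setminus K(z)$. Every such triple has $j\notin X(i)$, so there are at most $2b^2\delta_1$ choices of $(i,j)$. For each choice, $z\in Y(i)\setminus B$. By (11),

$$b+2|Y(i)\setminus B|\le|K(i)|+|Y(i)|<4\gamma b.$$

Therefore $\frac12\int_{M\cup O}yg\le(2\gamma-\frac12)\delta_1$. Substituting both bounds into (16) leaves

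$$
(2\gamma-1)\delta_1+\big(3\gamma-\tfrac32\big)\delta_2<\int_Myd+r\int_Sd.\tag{18}
$$

**Step 7: The contradiction.** The left side of (18) is non-negative, so $M$ is nonempty and $d^\star=\max_Md$ is positive. Apply (12) at a vertex attaining $d^\star$. It gives

$$
d^\star\le\tfrac23(1-\gamma),\qquad\gamma<1,\qquad t<2(1-\gamma)\le\gamma.
$$

At this vertex we also have $d^\star\le xt/\gamma$. If $x\ge\gamma$, this follows from $d^\star\le t$. If $x<\gamma$, it follows from $d^\star\le x+t-\gamma$ and $(\gamma-x)(\gamma-t)\ge0$. By (17), therefore, $d^\star\le\delta_2/\gamma$.

Since $\gamma<1$, we have $r<\gamma$. On $S$, where $g=0$, the definition of $\sigma$ gives $x+\sigma\ge\gamma>r$. Hence (15) implies $\int_My+r\|S\|<r+\delta$. The right side of (18) is thus at most

$$
d^\star(r+\delta)\le\frac r\gamma\,\delta_2+\tfrac23(1-\gamma)(\delta_1+\delta_2).
$$

We compare coefficients with the left side of (18). For $\delta_1$,

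$$\tfrac23(1-\gamma)\le\tfrac29<\tfrac13\le2\gamma-1.$$

For $\delta_2$, the AM–GM inequality gives

$$
\frac r\gamma+\frac23(1-\gamma)-\Big(3\gamma-\frac32\Big)=\frac{31}6-\frac2\gamma-\frac{11\gamma}3\le\frac{31}6-2\sqrt{\frac{22}3}<0.
$$

This contradicts (18) and proves the lemma. ∎

*Proof of (6).* If a static attack is repeated in every round, each $K_R(i)$ stays inside a component. Hence $J_R\le J_{\rm sub}$ for every $R\ge1$.

Conversely, let $R\ge2$ and take any attack with $\sum_\ell|\mathcal A_c^\ell|\le R\alpha_c$. The rounds $\ell<\ell'$ selected by Algorithm 1 satisfy $|\mathcal A_c^\ell|+|\mathcal A_c^{\ell'}|\le2\alpha_c$. By Lemma 1, the algorithm ends with a partition $C_1,\dots,C_m$.

Each surviving edge of these two rounds is counted by $e$ exactly once, at the first removal of one of its endpoints. Summing the non-negative surpluses gives

$$
\sum_k|C_k|(|C_k|-1)\ge2\binom N2-|\mathcal A_c^\ell|-|\mathcal A_c^{\ell'}|.
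$$

So at most $\alpha_c$ links join different parts.

Deleting robots and ignoring rounds can only shrink what a robot hears. Each $C_k$ therefore lies in some $K_R(i)$, and $\Phi(C_k\setminus\mathcal A_s)\le\Phi(K_R(i)\setminus\mathcal A_s)$. With the same $\mathcal A_s$, the static attack is feasible and at least as harmful as the mobile one. Hence $J_{\rm sub}\le J_R$. ∎

### B. Proof of Theorem 2

The upper bound in (7) was proved above. For the lower bounds, fix a worst-case one-round attack $(\mathcal A_s,\mathcal A_c^1)$, and let $X(i)$ denote the neighborhoods in the surviving graph.

*1) Proof of (7).* We use Broder's min-wise sampling [12]. Order the robots uniformly at random, and assign each robot $i$ to the first member of $X(i)$. The robots assigned to $z$ form a part contained in $X(z)$.

Put $d_i=|X(i)|$ and $\theta_{ij}=|X(i)\cap X(j)|/(d_i+d_j)\le\frac12$. Robots $i$ and $j$, possibly equal, share a part with probability

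$$\frac{|X(i)\cap X(j)|}{|X(i)\cup X(j)|}=\frac{\theta_{ij}}{1-\theta_{ij}}.$$

Expanding a square gives

$$
0\le\sum_z\int_0^\infty\Big(\sum_{i\in X(z)}e^{-d_is}-d_ze^{-d_zs}\Big)^2ds
=\sum_{i,j}\theta_{ij}-2\sum_z\sum_{i\in X(z)}\frac{d_z}{d_z+d_i}+\frac12\sum_zd_z.
$$

Adjacency is symmetric, so the double sum over $z$ and $i$ equals $\frac12\sum_zd_z$. Hence

$$
\sum_{i,j}\theta_{ij}\ge\frac12\sum_zd_z\ge\frac{(1-\rho)N^2}2.\tag{19}
$$

The function $\theta/(1-\theta)$ is increasing and convex. By Jensen's inequality, some ordering therefore produces parts with

$$\sum_k|C_k|^2\ge N^2\,\frac{1-\rho}{1+\rho}.$$

The number of links between these parts is

$$\frac12\Big(N^2-\sum_k|C_k|^2\Big)\le\frac{\rho N^2}{1+\rho}=\frac{2\alpha_c}{1+\rho}.$$

Each part lies in a neighborhood. Cutting these links and keeping $\mathcal A_s$ thus gives a static attack of value at most $J_1(\alpha_s,\alpha_c)$.

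*2) Proof of (8).* We enlarge a maximum neighborhood and remove it, a device also used in [13]. Let $A=X(v)$ be a largest neighborhood, of size $a$. Choose $w$ to maximize the size $h$ of $Z=X(w)\setminus A$, and put $C=A\cup Z$. Note that $h\le a$.

Let $P(S,S')=\sum_{i\in S}|X(i)\cap S'|$. If $m$ edges have an endpoint in $C$, then

$$
\begin{aligned}
2m+|C|&=P(A,A)+2P(A,\mathcal V\setminus A)+P(Z,Z)+2P(Z,\mathcal V\setminus C)\\
&\le P(A,\mathcal V)+P(A,\mathcal V\setminus A)+2P(Z,\mathcal V\setminus A)\\
&\le a^2+ah+2h^2\le(a+h)^2.
\end{aligned}
$$

Thus $m\le\binom{|C|}2$. Remove $C$ and repeat in the induced graph. The resulting partition has at least as many internal pairs as there were surviving edges, so it cuts at most $\alpha_c$ links.

Each part lies in the union of two neighborhoods. By monotonicity and subadditivity, its quality after the removal of $\mathcal A_s$ is at most $2J_1(\alpha_s,\alpha_c)$. ∎

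### C. Proof of Theorem 3

Both constructions use random graphs. The quantity $p/(2-p)$ below is also their typical Jaccard index [14].

Fix $p\in(0,1)$ and $\xi>0$, and set $\rho=1-p$ and $\alpha_c=\rho N^2/2$. For all large $N$, there is a graph $H$, with neighborhoods $X(i)$, such that:

- (i) at most $\alpha_c$ links are missing from $H$;
- (ii) $|X(i)\cap X(j)|\le(p^2+\xi)N$ for all $i\ne j$;
- (iii) for every $k\ge1$, any $k$ neighborhoods cover at most $(1-(1-p)^k+\xi)N$ vertices.

To see this, include each edge independently with probability $p+N^{-1/2}$. Property (iii) is automatic once $(1-p)^k\le\xi$, so only polynomially many conditions remain. By Hoeffding's inequality, each fails with probability $e^{-\Omega(N)}$.

Now take disjoint sets, each inside a neighborhood, with sizes $a_1N\ge a_2N\ge\cdots$. Extend the sequence by zeros, and put $q_k=p(1-p)^{k-1}$. By (iii), $\sum_{j\le k}a_j\le\sum_{j\le k}q_j+\xi$. Summation by parts gives

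$$
\sum_ka_k^2=\sum_k(a_k-a_{k+1})\sum_{j\le k}a_j\le\sum_ka_kq_k+\xi\le\frac12\sum_ka_k^2+\frac12\sum_kq_k^2+\xi.
$$

Therefore

$$
\sum_ka_k^2\le\frac p{2-p}+2\xi.\tag{20}
$$

*1) The budget factor.* Choose $\xi<\eta\rho/(1+\rho)$. Let $\Phi(S)=1-2^{-|S|}$ if $S$ lies in a neighborhood of $H$, and let $\Phi(S)=1$ otherwise. This function is normalized and non-decreasing.

It is also submodular. If $S$ lies in a neighborhood, every new element adds at least $2^{-|S|-1}$ to $S$, and at most that amount to a proper superset of $S$. Otherwise, all these marginal gains are zero.

The one-round attack that leaves $H$ shows that $J_1(0,\alpha_c)<1$. A static attack of value below $1$ must place every component inside a neighborhood. By (20), it cuts at least

$$
\frac{N^2}2\Big(1-\frac p{2-p}-2\xi\Big)=N^2\Big(\frac\rho{1+\rho}-\xi\Big)>(1-\eta)\frac{2\alpha_c}{1+\rho}
$$

links. This proves the first statement.

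The gap between the two values is small in this example. If submodularity is not required, replacing $1-2^{-|S|}$ by $0$ makes the values $0$ and $1$.

*2) The quality factor.* Let $\xi=p^2$, $L=p^{-3/2}$, and $\tau=2-2\sqrt p$. Choose $p$ small enough that

$$\tau\ge2-\eta,\qquad\frac p{2-p}+2p^2+4p^{3/2}<p.$$

Write $\mu(S)=|S|/N$, and define

$$
\varphi_0(S)=L\mu(S),\qquad\varphi_i(S)=1+L\mu(S\setminus X(i)),\qquad\Phi=\min\{\tau,\varphi_0,\varphi_1,\dots,\varphi_N\}.
$$

Planting sets of low value with small pairwise intersections follows an idea of Balcan and Harvey [15]. The function $\Phi$ is normalized and non-decreasing. To verify submodularity, consider the terms that attain the minimum at $S$ and at $S'$.

- If one term is $\tau$, bound the union by $\tau$ and use monotonicity for the intersection.
- If both are the same $\varphi_i$ with $i\ge0$, use $\varphi_i(S\cup S')+\varphi_i(S\cap S')=\varphi_i(S)+\varphi_i(S')$.
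- If they are $\varphi_0$ and $\varphi_j$ with $j\ge1$, use $\varphi_j(S\cup S')+\varphi_0(S\cap S')\le\varphi_0(S)+\varphi_j(S')$.
- If they are $\varphi_i$ and $\varphi_j$ with distinct $i,j\ge1$, then (ii) gives
$$\tau+\varphi_0(S\cap S')\le\tau+2\sqrt p+L\mu(S\setminus X(i))+L\mu(S'\setminus X(j))=\varphi_i(S)+\varphi_j(S').$$

Singletons have positive value and $\Phi(X(i))\le1$ for all $i$, so $0<J_1(0,\alpha_c)\le1$.

Suppose that a static attack has value below $\tau$. Then each component $C_k$ has a possibly empty subset $C_k'$ that lies in a neighborhood and satisfies $\mu(C_k\setminus C_k')\le2/L$. Hence $\mu(C_k)^2\le\mu(C_k')^2+4\mu(C_k)/L$, and (20) gives

$$
\sum_k\mu(C_k)^2\le\frac p{2-p}+2p^2+4p^{3/2}<p.
$$

Such an attack cuts more than $(1-p)N^2/2=\alpha_c$ links. Therefore $J_{\rm sub}(0,\alpha_c)=\tau\ge2-\eta$. ∎
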